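# Attainable voltage profiles for passive neurons in complex and heterogeneous extracellular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cable theory allows the medium around a neuron to have complex electrical properties, but the consequences for voltage attenuation are known only for a few circuits. Here, we consider a passive compartmental neuron in an arbitrary finite network of passive two-terminal elements. For linearly independent experiments at finitely many frequencies, and any convex cone of admittance spectra with nonempty interior, we give inequalities that decide, up to an arbitrarily small error, which voltage profiles a medium can produce. We then make the answer explicit at one frequency, when the phases of the admittances range over an interval of length $0<\theta\le 2\pi/3$. Outside the source and one return compartment, the set of attainable profiles lies between two balls of $L^q$, where $q=1/\sin^2(\theta/4)$. For resistive, capacitive and diffusive elements, $q=4+2\sqrt2$. We also show that a large voltage gain $G$ requires a ratio of output to input impedance of order $|G|^q$, and that this order suffices. Finally, for resistive cytoplasm and uniform RC membranes, we find all filters with which a relaxational medium can make every dendritic synapse equally effective. The best is obtained with resistors alone, and it attenuates quadratically with cable length instead of exponentially.

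## I. Introduction

Classical cable theory [1] reduces the extracellular space to a resistance, or neglects it. Bédard and Destexhe [2] extended the theory to frequency-dependent media, in order to learn whether the medium can be decisive for the spread of voltage in dendrites. Their answer depended on the wiring. A larger extracellular impedance increased attenuation when currents returned along the cable (closed circuit), and decreased it when they left the cable (open circuit). They suggested that the second effect could make dendrites "democratic", with synaptic efficacy nearly independent of position. Whether brain tissue is markedly non-resistive has since been disputed [3–5], and other specific couplings have been studied [6].

A heterogeneous medium need not resemble any of these circuits, so the underlying question is what the whole class of media can do. Two extreme cases are understood. Resistive media obey the maximum principle, and their possible responses are known [7, 8]. If both inductors and capacitors are allowed, reciprocity and energy dissipation are the only restrictions at a fixed frequency [9, 10]. Resistive, capacitive and diffusive media lie between these extremes, because their phases fill at most a quarter of the circle. To our knowledge, no corresponding description was available for them.

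In the present paper, we give such a description for media modeled as finite networks. We first derive a general criterion for a voltage profile to be attainable. We then deduce explicit limits at a single frequency, with an optimal exponent that depends only on the spread of phases. We end by determining the most democratic medium for a dendritic tree with resistive cytoplasm and uniform membrane.

## II. Methods

The neuron is a tree of $N$ compartments. Compartment $j$ has an inner node at potential $V_i(j)$ and an outer node at potential $U_j$, joined by a membrane admittance $y_j$. The membrane potential is $V_m(j)=V_i(j)-U_j$. Neighboring inner nodes are joined by axial impedances.

A *medium* is any finite network of two-terminal admittances that contains the outer nodes, which we call its *terminals*. Several terminals may be the same node, which represents a short circuit. Parts connected to no terminal are discarded. This definition includes the compartmental closed and open circuits of [2], finite-volume models of isotropic volume conductors, and any number of neighboring passive cells. We place no bound on the number of elements or on their moduli.

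All quantities are Fourier amplitudes. At each frequency considered, we assume that all admittances of the neuron and medium are nonzero, with phases in an interval of length $\theta<\pi$. Multiplying them by a common phase changes no voltage ratio and no modulus. Except in Section III C, we therefore take the interval to be $[-\psi,\psi]$, and we set

$$\psi=\frac\theta2,\qquad q=\frac1{\sin^2(\theta/4)},\qquad\text{so that}\qquad \cos\psi=\frac{q-2}{q},\quad \sin\psi=\frac{2\sqrt{q-1}}{q}. \tag{1}$$

| Elements present | $\theta$ | $q$ |
|---|---|---|
| Resistors only (limiting case) | $0$ | $\infty$ |
| Resistors, Warburg elements, RC membranes with $\omega\tau\le1$ | $\pi/4$ | $26.3$ |
| Any resistive, capacitive or diffusive elements | $\pi/2$ | $4+2\sqrt2\approx6.83$ |
| Inductors also allowed (limiting case) | $\pi$ | $2$ |

*Table I. Phase spread and exponent for different types of circuit. Here $\tau$ is the membrane time constant.*

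Suppose that a source current $i_s$ enters a connected circuit at a node $+$ and leaves at a node $-$. Let $u$ be the potential, and let $\Delta$ denote the difference across an edge of admittance $\gamma$. Kirchhoff's current law gives, for every function $w$ on the nodes,

$$\sum_{\rm edges}\gamma\,\Delta u\,\overline{\Delta w}=i_s\,\overline{(w_+-w_-)}. \tag{2}$$

Since $\operatorname{Re}\gamma\ge|\gamma|\cos\psi>0$, the choice $w=u$ shows that the circuit equations have a unique solution up to a constant. It also shows that $u_+\ne u_-$ when $i_s\neq0$.

For a source across the membrane of compartment 1, such as a synaptic current, the *voltage profile* is

$$v_j=V_m(j)/V_m(1).$$

## III. Results

We begin with a criterion valid for several frequencies and sources. We then specialize it to one frequency, and finally treat dendritic democracy.

### A. General criterion for attainable profiles

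#### 1. From a voltage profile to a terminal pattern

Consider $m$ experiments at frequencies $\omega_1,\dots,\omega_m$, with repetitions allowed, and let $\Omega$ be the set of these frequencies. The $m$ values of a potential or current form a vector of $E=\mathbb C^m$. A spectrum $\gamma\in\mathbb C^\Omega$ acts on $E$ by $(\gamma a)_l=\gamma(\omega_l)a_l$. We write $\langle a,b\rangle=\operatorname{Re}\sum_l a_l\bar b_l$.

The spectra available for building the medium form a convex cone $\Gamma\subset\mathbb C^\Omega$, which we assume to have nonempty interior. This holds for RC elements at positive frequencies. Indeed, if $\operatorname{Re}\sum_\omega c_\omega\, i\omega/(1+i\omega t)=0$ for all $t>0$, the poles at $t=\pm i/\omega$ force every $c_\omega$ to vanish. Series RC spectra therefore span $\mathbb C^\Omega$ over the reals.

Suppose that transmembrane sources $i_s(j)\in E$ and candidate responses $V_m(j)\in E$ are given. The current entering the medium at terminal $j$ must be

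$$I_j=y_jV_m(j)-i_s(j),$$

and current conservation requires $\sum_jI_j=0$. Ohm's law along the tree then fixes $V_i$, and hence $U_j=V_i(j)-V_m(j)$, up to a common constant.

The candidate is the true response exactly when the medium *sustains* the pattern $(U,I)$, meaning that it carries the currents $I_j$ with its terminals at the potentials $U_j$.

We call the experiments *independent* if, at each frequency, their terminal potentials are linearly independent modulo constants. Equivalently, the vectors $\alpha(U_j-U_k)$ with $\alpha\in\mathbb C^\Omega$ span $E$. For one experiment, this only says that the $U_j$ are not all equal.

#### 2. Test maps

A *test map* is a function $F:E\to E$ such that

$$\langle\gamma(a-b),F(a)-F(b)\rangle\ge0\qquad\text{for all }a,b\in E,\ \gamma\in\Gamma. \tag{3}$$

We associate with it the number

$$D(F)=\sum_j\langle I_j,F(U_j)\rangle .$$

The identity is a test map, and it gives the usual dissipation inequality. The next result shows that test maps account for every restriction on the pattern.

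**Theorem 1.** *Assume that $\Gamma$ is a convex cone with nonempty interior, that the experiments are independent, and that $\sum_jI_j=0$.*

*(a) The inequality $D(F)\ge0$ holds for all test maps if and only if media with elements in $\Gamma$ sustain patterns $(U,I')$ with $I'$ arbitrarily close to $I$.*

*(b) If $D(F)>0$ for every test map that is not constant on $\{U_1,\dots,U_N\}$, then some such medium sustains $(U,I)$ exactly.*

With $N-1$ independent experiments at each frequency, this characterizes the limits of entire admittance matrices sampled on $\Omega$.

The approximation in (a) carries over to the membrane potential. In each experiment, let $d$ be the difference between the candidate potentials and the true solution, with value $d_j$ at terminal $j$. It is produced by sources $I_j'-I_j$, so

$$\sum_{\rm edges}\operatorname{Re}\gamma\,|\Delta d|^2\le\sum_j|I_j'-I_j|\,|d_j-d_1|.$$

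The edges of the neuron alone connect all terminals. The error in $V_m$ is therefore at most $C|I'-I|$, with $C$ independent of the medium.

#### 3. Proof of the criterion

The idea is to label each node by its potential, which makes the problem linear.

Let $X$ be the real vector space of finitely supported functions $J:E\to E$ with $\sum_aJ(a)=0$. Let $X_0$ be the finite-dimensional subspace of functions supported on $\{U_1,\dots,U_N\}$. Write $\delta_a$ for the indicator of a point $a$. Let $\mathcal K\subset X$ be the convex cone of finite sums of terms

$$\gamma(a-b)\,(\delta_a-\delta_b),\qquad a,b\in E,\ \gamma\in\Gamma. \tag{4}$$

The pattern is sustained by some medium if and only if $J_0=\sum_jI_j\delta_{U_j}$ belongs to $\mathcal K$. In one direction, we add the terms (4) over the edges of the medium. In the other, we create one node for each point of $E$ that occurs and one edge for each term, and place terminal $j$ at the node $U_j$.

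Every linear functional on $X$ has the form $J\mapsto\sum_a\langle J(a),F(a)\rangle$, with $F$ unique up to a constant. It is nonnegative on $\mathcal K$ exactly when $F$ is a test map. Thus $D(F)\ge0$ for every sustained pattern, and this inequality is preserved as $I'\to I$.

For the converse, the essential fact is

$$X=X_0+\mathcal K, \tag{5}$$

which we prove in Appendix A. It says that any current can be supplied at any potential, provided that enough current is available at the terminals.

We now use the extension theorem of M. Riesz [11]. It states that if a subspace $X_0$ and a convex cone $\mathcal K$ satisfy (5), then every linear functional on $X_0$ that is nonnegative on $\mathcal K\cap X_0$ extends to one on $X$ that is nonnegative on $\mathcal K$.

If $J_0$ is outside the closure of $\mathcal K\cap X_0$, separation in $X_0$ gives such a functional that is negative at $J_0$. Its extension is a test map with $D(F)<0$. This proves (a).

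If $J_0\notin\mathcal K\cap X_0$, separation gives such a functional that is nonzero on $X_0$ and nonpositive at $J_0$. Its extension is a test map, not constant on the $U_j$, with $D(F)\le0$. This proves (b). ∎

### B. Explicit limits at a single frequency

In this section, we take one experiment, $0<\theta<\pi$, and $\Gamma=\{\gamma\ne0:|\arg\gamma|\le\psi\}$. Condition (3) becomes

$$\left|\arg\frac{F(a)-F(b)}{a-b}\right|\le\frac\pi2-\psi\qquad\text{whenever }F(a)\ne F(b). \tag{6}$$

These are the $\delta$-monotone maps studied by Kovalev [12], with $\delta=\sin\psi$.

#### 1. The fastest-growing test map

We need two complementary facts. The first is that no test map grows faster than $|z|^{q-1}$. There is a constant $H$, depending only on $\theta$, such that every test map with $F(0)=0$ obeys

$$|F(b)|\le H\max(1,|b/a|)^{q-1}\,|F(a)|\qquad(a\ne0). \tag{7}$$

This is proved in Appendix B.

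The second is that $F_*(z)=z|z|^{q-2}$ is a test map. This is known from the theory of diffusion semigroups [13, 14], but we need a quantitative form. Since $F_*$ commutes with rotations, we may assume $a-b=\ell>0$. On the segment from $b$ to $a$, write $z=x+ih$ with $h$ fixed. Then

$$\partial_xF_*=|z|^{q-4}\left[(q-1)x^2+h^2+i(q-2)xh\right].$$

By Eq. (1), the two extreme phases give perfect squares:

$$\operatorname{Re}\left[e^{\pm i\psi}\,\overline{\partial_xF_*}\right]=\cos\psi\;|z|^{q-4}\left(\sqrt{q-1}\,x\pm h\right)^2\ge0. \tag{8}$$

Every $\gamma\in\Gamma$ is a nonnegative combination of $e^{\pm i\psi}$, so integration in $x$ gives (3).

Suppose now that $\theta\le2\pi/3$, that is, $q\ge4$. The Cauchy–Schwarz inequality gives $|z|\ge|\sqrt{q-1}\,x\pm h|/\sqrt q$. Moreover, the integral of $|x|^{q-2}$ over an interval of given length is smallest when the interval is centered at zero. Hence

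$$\int|z|^{q-4}\left(\sqrt{q-1}\,x\pm h\right)^2dx\ \ge\ \frac{(q-1)^{(q-2)/2}}{q^{(q-4)/2}}\int_{-\ell/2}^{\ell/2}|x|^{q-2}dx=\left(1-\frac1q\right)^{\frac{q-4}2}2^{2-q}\ell^{q-1}.$$

Since $(1-1/q)^{q-1}\ge1/e$, we obtain, for all $a,b\in\mathbb C$ and $\gamma\in\Gamma$,

$$\langle\gamma(a-b),F_*(a)-F_*(b)\rangle\ge\frac{2^{2-q}}{\sqrt e}\operatorname{Re}\gamma\;|a-b|^q . \tag{9}$$

#### 2. The set of attainable profiles

Place the source in compartment 1, and choose another compartment, numbered 2, to carry the return current. Let $\rho$ be the largest sum of moduli of axial impedances along a path starting at compartment 1. Define

$$Y=\sum_j|y_j|,\qquad R=\rho+\frac1{|y_2|},\qquad \mu_j=\frac{|y_j|}{Y}.$$

For a uniform membrane, $\mu_j$ is the fraction of membrane area in compartment $j$.

**Theorem 2.** *Let all admittances of the neuron lie in $\Gamma$, and consider media with elements in $\Gamma$.*

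*(a) If $0<\theta\le2\pi/3$, every medium gives*

$$\Big(\sum_j\mu_j|v_j|^q\Big)^{1/q}\le\left(\frac{\sqrt e}{\cos\psi}\right)^{1/(q-1)}<\frac32. \tag{10}$$

*(b) For every $0<\theta<\pi$, there is $c_\theta>0$, depending only on $\theta$, such that any complex values $v_3,\dots,v_N$ with*

$$\Big(\sum_{j\ge3}\mu_j|v_j|^q\Big)^{1/q}\le\frac{c_\theta}{RY} \tag{11}$$

*are produced exactly by some medium.*

*Proof of (a).* Normalize the potentials of the two source nodes to $\pm1/2$, and take $w=F_*(u)$ in Eq. (2). We have $w_+-w_-=2^{2-q}$, so Eq. (9) gives

$$\sum_{\rm edges}\operatorname{Re}\gamma\;|\Delta u|^q\le\sqrt e\,\operatorname{Re}i_s .$$

Keep only the membrane edges on the left. On the right, current conservation inside the cell gives $i_s=\sum_jy_jv_j$. Thus

$$\cos\psi\sum_j\mu_j|v_j|^q\le\sqrt e\sum_j\mu_j|v_j|\le\sqrt e\Big(\sum_j\mu_j|v_j|^q\Big)^{1/q}.$$

This is the first inequality in (10). The second follows from $\cos\psi\ge1/2$, $q\ge4$ and $(2\sqrt e)^{1/3}<3/2$.

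*Proof of (b).* We construct a terminal pattern and apply Theorem 1(b). Set

$$t=\frac{\sin(\psi/2)}{2R},\qquad S=\sum_{j\ge3}|y_j|\left(|v_j|+|v_j|^q\right).$$

Take $c_\theta\le\frac14\sin(\psi/2)$. Since $RY\ge1$, Eq. (11) and Hölder's inequality give $S\le2c_\theta/R\le t$.

Prescribe

$$I_2=t,\qquad I_j=y_jv_j\ \ (j\ge3),\qquad I_1=-\sum_{j\ge2}I_j,$$

together with $V_i(1)=1$ and $U_1=0$. Each axial current is a partial sum of the $I_j$ with $j\ge2$, so its modulus is at most $2t$. Hence $|V_i(j)-1|\le2t\rho$.

The remaining terminal potentials are $U_2=V_i(2)-t/y_2$ and $U_j=V_i(j)-v_j$. We have $|U_2-1|\le2tR=\sin(\psi/2)$, and therefore

$$|\arg U_2|\le\psi/2,\qquad|U_2|\ge1/4,\qquad|U_j/U_2|\le12\max(1,|v_j|)\quad(j\ge3).$$

Let $F$ be a nonconstant test map. Subtracting a constant does not change $D(F)$, so we assume $F(0)=0$. By Eq. (7), $F(U_2)\ne0$. By Eq. (6), $|\arg F(U_2)|\le\pi/2-\psi/2$. Using Eq. (7) for the other terminals, we find

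$$D(F)\ge\left[t\sin(\psi/2)-12^{q-1}HS\right]|F(U_2)|.$$

This is positive when $c_\theta<\sin^2(\psi/2)/(4\cdot12^{q-1}H)$.

Some medium therefore sustains the pattern. The constructed potentials solve the whole circuit with source $i_s=y_1-I_1$. By uniqueness, they are its response. ∎

If compartment 2 is the soma, $R$ and $Y$ stay bounded as the dendrites are subdivided. The radii of the two balls then remain comparable at all spatial resolutions. In particular, for $\theta\le2\pi/3$ and $j\ge3$,

$$\frac{c_\theta}{RY}\,\mu_j^{-1/q}\ \le\ \sup_{\rm media}|v_j|\ \le\ \frac32\,\mu_j^{-1/q}. \tag{12}$$

Letting $\mu_j\to0$ shows that no uniform bound like (10) holds with a larger exponent, and that (b) fails with a smaller one. It also shows that, for any nonzero phase spread, a suitable passive medium amplifies the signal on a sufficiently small patch of dendrite.

#### 3. Voltage gain and impedance ratio

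The same exponent relates quantities measured at two sites. A *port* is a pair of distinct nodes, for example the two sides of a membrane. Let $Z_{11}$ and $Z_{22}$ be the input impedances of two ports, and let $Z_{12}$ be their transfer impedance. The voltage gain from port 1 to port 2 is $G=Z_{12}/Z_{11}$.

**Theorem 3.** *Let $0<\theta<\pi$. Any two ports of a connected circuit with elements in $\Gamma$ satisfy*

$$|G|\le C_\theta\left|\frac{Z_{22}}{Z_{11}}\right|^{\sin^2(\theta/4)},\qquad C_\theta=\frac{(q/2)^{2/q}}{\cos\psi}. \tag{13}$$

*Conversely, every complex $G$ with $|G|\ge2$ is the gain of such a circuit with $|Z_{22}/Z_{11}|\le(2H/\sin\psi)\,|G|^q$.*

*Proof.* Assume $G\neq0$. Drive port 1 with its nodes at $\pm1/2$, so that $i_s=1/Z_{11}$. For $M>0$, define

$$F_M(z)=z\min(|z|,M)^{q-2},\qquad W(z)=z-P_M(z),$$

where $P_M$ is the nearest-point projection onto the disk $|z|\le M$. The map $W$ is 1-Lipschitz and vanishes on the disk.

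Integrate the derivative of $F_M$ along the segment from $b$ to $a$. The part inside the disk contributes nonnegatively by Eq. (8). On the part outside, whose length is at least $|W(a)-W(b)|$, the derivative equals $M^{q-2}$. Thus

$$\langle\gamma(a-b),F_M(a)-F_M(b)\rangle\ge M^{q-2}\operatorname{Re}\gamma\;|W(a)-W(b)|^2.$$

Taking $w=F_M(u)$ in Eq. (2) gives

$$(2M)^{q-2}\sum_{\rm edges}\operatorname{Re}\gamma\;|\Delta W(u)|^2\le\frac1{|Z_{11}|}. \tag{14}$$

Next, let $u'$ be the potential due to a unit current at port 2, so that $\sum\operatorname{Re}\gamma\,|\Delta u'|^2=\operatorname{Re}Z_{22}$. The difference of $W(u)$ across port 2 has modulus at least $|G|-2M$. Apply Eq. (2) to $u'$ with $w=W(u)$. For $2M\le|G|$, the Cauchy–Schwarz inequality gives

$$(|G|-2M)^2\le\frac{|Z_{22}|}{\cos^2\psi}\sum_{\rm edges}\operatorname{Re}\gamma\;|\Delta W(u)|^2. \tag{15}$$

Choosing $2M=|G|\cos\psi$, so that $|G|-2M=2|G|/q$, and combining (14) with (15) yields (13).

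For the converse, set $\varepsilon=\sin\psi/(2H|G|^q)$ and consider the pattern

$$U=(0,\,1,\,G),\qquad I=(\varepsilon G-1,\,1,\,-\varepsilon G).$$

A nonconstant test map with $F(0)=0$ has $F(1)\ne0$ by Eq. (7). Equations (6) and (7) give

$$D(F)\ge\left(\sin\psi-\varepsilon H|G|^q\right)|F(1)|>0.$$

Theorem 1(b) provides a network sustaining this pattern. Add an edge of admittance $\varepsilon$ between the third terminal and the first. The external currents become $(-1,1,0)$.

Take the first terminal as the common node of the two ports. Then $Z_{11}=1$ and $Z_{12}=G$. The added edge alone gives $\operatorname{Re}Z_{22}\ge\varepsilon|Z_{22}|^2$, so $|Z_{22}|\le1/\varepsilon$. ∎

For any combination of resistive, capacitive and diffusive elements, the exponent in Eq. (13) is $(2-\sqrt2)/4\approx0.146$ and $C_\theta<2.03$. As $\theta\to0$, the inequality becomes the classical bound $|G|\le1$ for resistors [7].

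### C. Optimal dendritic democracy

We now ask how far a medium can equalize synapses. Let compartment 1 be the soma. By reciprocity, $v_j$ is also the somatic response to a synaptic current at $j$, divided by the response to the same current at the soma.

We restore the physical phases and write $s=i\omega$. We assume a resistive cytoplasm and $y_j=g_j(1+s\tau)$, with $g_j>0$. Let $R_{jk}$ be the axial resistance shared by the paths from the soma to $j$ and to $k$, and define

$$T_j=\sum_{k\ge2}R_{jk}g_k,\qquad T=\max_jT_j .$$

The time $\tau T_j$ is the Elmore delay of site $j$ [15].

A *Stieltjes function* has the form $r+\int_{[0,\infty)}d\nu(t)/(s+t)$, where $r\ge0$ and $\nu$ is a nonnegative measure for which the integral converges. Equivalently [16], it is analytic off $(-\infty,0]$, is nonnegative for $s>0$, and has nonpositive imaginary part for $\operatorname{Im}s>0$.

We call a medium *relaxational* if the impedance of each element is a Stieltjes function. Resistors, capacitors, RC membranes and Warburg elements all qualify. We call it *democratic* if $v_2=\dots=v_N=\eta(s)$ on some frequency band, with $\eta$ not identically zero.

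**Theorem 4.** *For the neuron just described:*

*(a) In the steady state, every resistive medium gives $\min_{j\ge2}v_j\le1/(1+T)$.*

*(b) The filters produced by democratic relaxational media are exactly*

$$\eta(s)=\frac1{1+(1+s\tau)\,[T+\zeta(s)]},\qquad\zeta\text{ a Stieltjes function}. \tag{16}$$

*(c) Among these filters, $\zeta=0$ maximizes $|\eta(i\omega)|$ at every frequency. It is obtained by joining each terminal $j\ge2$ to terminal 1 through a resistance $(T-T_j)/g_j$. This medium also attains the bound in (a).*

*Proof.* Normalize $U_1=0$ and $V_m(1)=1$. For $j\ge2$, Ohm's law on the tree gives

$$I_j=(1+s\tau)g_jv_j,\qquad U_j=1-v_j-(1+s\tau)\sum_{k\ge2}R_{jk}g_kv_k. \tag{17}$$

For (a), put $s=0$ and suppose that $v_{\min}=\min_{j\ge2}v_j$ is positive. Current then enters the medium at every terminal $j\geq2$ and leaves at terminal 1. The maximum principle gives $U_j\ge0$. By Eq. (17), $1\ge v_{\min}(1+T_j)$ for every $j\geq 2$.

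For (b), work on a part of the band where $\eta\ne0$, and set $Q=(1/\eta-1)/(1+s\tau)$. Dividing Eq. (17) by $(1+s\tau)\eta$ shows that the currents $g_j$ produce the terminal potentials $Q-T_j$. Since all $g_j$ are positive, every terminal must be connected to terminal 1 within the medium. Let $Z_e(s)$ be the impedance matrix of the medium grounded at terminal 1, and let $g=(g_j)_{j\ge2}$. Then

$$(Z_eg)_j=Q-T_j,\qquad\text{and hence}\qquad Q=\frac{g^{\mathsf T}Z_eg+\sum_{j\ge2}g_jT_j}{\sum_{j\ge2}g_j}. \tag{18}$$

For $0\le\arg s<\pi$, every admittance has its phase in $[0,\arg s]$, and the conjugate statement holds in the lower half-plane. Thus $Z_e$ and the $v_j$ are analytic off $(-\infty,0]$. Furthermore,

$$g^{\mathsf T}Z_eg=\sum\bar\gamma\,|\Delta u|^2,$$

where $u$ is the potential produced in the medium by the currents $g_j$. This is a Stieltjes function, and so is $Q$.

Equation (18) and the relation between $Q$ and $\eta$ extend by analyticity. For $s>0$, all admittances are positive, so the maximum principle gives $Q(s)\ge T_j$ for every $j$. Letting $s\to\infty$ shows that the constant term of $Q$ is at least $T$. Therefore $\zeta=Q-T$ is a Stieltjes function, which gives (16).

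Conversely, given $\zeta$, join terminal $j$ to terminal 1 by the impedance $(T-T_j+\zeta)/g_j$, using a short circuit if this is zero. Equation (17) is then satisfied with every $v_j$ equal to (16).

For (c), write

$$\frac1\eta=(1+s\tau)\left[\left(\frac1{1+s\tau}+T\right)+\zeta\right].$$

At $s=i\omega$ with $\omega>0$, both terms in the square bracket lie in the closed fourth quadrant. Adding $\zeta$ therefore cannot decrease the modulus. ∎

For a uniform cable of length $l$ and electrotonic length $L$, the value of $T$ tends to $L^2/2$ as the compartments are refined. In the notation of [2], the optimal medium is an open circuit with the graded impedance $z_e^{(m)}(x)=r_i(l-x)^2/2$.

All dendritic synapses then produce the same somatic waveform, with steady-state relative efficacy $1/(1+L^2/2)$. In the standard cable, the efficacy at the tip is $1/\cosh L$. For $L=5$, these values are $1/13.5$ and about $1/74$. The cost is that proximal synapses are reduced to the same level as distal ones.

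## IV. Discussion

We have studied the influence of the extracellular medium by describing everything that a passive network can do to a passive neuron. We review below the main results, their relation to earlier work, and their limits.

A first main result is the criterion of Theorem 1. Milton and Seppecher [9], and later Rote [10], characterized responses at one frequency when the phases may fill a half-plane. Theorem 1 treats every narrower sector of positive opening, as well as several frequencies together. The duality is in the spirit of that for Michell trusses [17], with potentials playing the role of positions. The step specific to complex media is Eq. (5), which fails for resistors because of the maximum principle.

A second main result is the explicit form of the answer at one frequency. That RC circuits can have gain above one has been known since the work of Epstein [18] and Fialkow and Gerst [19]. The latter characterized voltage transfer functions, leaving the impedance levels free. Theorem 3 gives the impedance ratio that a large gain costs, up to a constant factor.

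The exponent $q$ is itself the known threshold of $L^p$-dissipativity [13, 14], also called $p$-ellipticity [20, 21], and the use of $z|z|^{q-2}$ and its truncations comes from that literature. Our contributions are the bounds (10) and (13) at the threshold, and above all their converses. Up to a constant, and apart from the return compartment, the $L^q$ bound is the only restriction on a profile.

This clarifies two observations in [2]. The decay of $|V_m|$ with distance found there belongs to the particular circuits considered, since Eq. (12) shows that other passive media violate it. Also, a local extracellular impedance with negative real part does not require an energy source. In the proof of Theorem 2(b), the ratio $U_j/I_j$ takes every phase as a small $v_j$ turns around zero, although every element is passive.

A third result concerns dendritic democracy. Earlier mathematical studies adjusted synaptic strengths [22] or dendritic shape [23]. Theorem 4 shows that the medium alone can equalize synaptic currents exactly, in the direction suggested in [2]. Among relaxational media that do so over a frequency band, diffusive or capacitive elements give no advantage over resistors.

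These results have several limits. The model is linear, and Theorem 1 involves infinitely many inequalities. The constants in Theorems 2 and 3 are not claimed to be optimal, and Eq. (10) is proved only for $\theta\le2\pi/3$. The amplifying media are obtained by an existence argument and may need many elements of very different sizes. We do not claim that brain tissue is organized in this way.

In conclusion, the upper bounds (10) and (13) require no knowledge of the geometry of the medium or of the magnitude of its impedance. With $\theta=\pi/2$, they hold for both the resistive and the diffusive circuit models at issue in [3–5].

## Appendix A: Supplying current at an arbitrary potential

In this appendix, we prove Eq. (5). Call a point $c\in E$ *free* if $p(\delta_c-\delta_{U_1})\in X_0+\mathcal K$ for every $p\in E$. The terminal potentials are free. Since $X_0+\mathcal K$ is a convex cone, it suffices to show that all points are free.

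We first establish a rule for creating free points. Let $a_1,\dots,a_k$ be free points such that the vectors $\alpha(a_i-a_j)$, with $\alpha\in\mathbb C^\Omega$, span $E$. Suppose that

$$\sum_i\gamma_i(c_0-a_i)=0,\qquad\gamma_i\in\operatorname{int}\Gamma. \tag{A1}$$

Then every $c$ near $c_0$ is free.

To see this, note that the linear map $(\alpha_i)\mapsto\sum_i\alpha_i(c-a_i)$ is onto $E$, with a right inverse that stays bounded for $c$ near $c_0$. For such $c$ and all small $p$, we can therefore find $\gamma_i'\in\Gamma$ near $\gamma_i$ with $\sum_i\gamma_i'(c-a_i)=p$. It follows that

$$p(\delta_c-\delta_{U_1})=\sum_i\gamma_i'(c-a_i)(\delta_c-\delta_{a_i})+\sum_i\gamma_i'(c-a_i)(\delta_{a_i}-\delta_{U_1}).$$

The first sum is in $\mathcal K$. The second is in $X_0+\mathcal K$ because the $a_i$ are free. Positive scaling gives all $p$, which proves the rule.

Let $O$ be the interior of the set of free points, and fix $\gamma_0\in\operatorname{int}\Gamma$. Applying the rule to the terminals, with all $\gamma_i=\gamma_0$, shows that their mean potential $U_{\rm av}$ belongs to $O$.

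Choose $\lambda=\frac12e^{i\pi/n}$, with the integer $n$ so large that $\lambda\gamma_0$ and $(1-\lambda)\gamma_0$ lie in $\operatorname{int}\Gamma$. Let $a,b\in O$. For small $\varepsilon>0$, the $N$ points $a+\varepsilon(U_j-U_{\rm av})$ are free, and they satisfy the spanning condition by independence. Give each of them the admittance $(1-\lambda)\gamma_0/N$, and give $b$ the admittance $\lambda\gamma_0$. Equation (A1) holds at $c_0=a+\lambda(b-a)$, so this point lies in $O$.

Repeating this operation $n$ times with $a$ fixed gives

$$a+\lambda^n(b-a)=b+(1+2^{-n})(a-b)\in O.$$

Thus $O$ is mapped into itself by a dilation of ratio $1+2^{-n}$ about $b$. Since it contains a ball around $b$, it is all of $E$. ∎

## Appendix B: Growth of test maps

In this appendix, we prove Eq. (7). The estimate also follows from the quasiconformality of $\delta$-monotone maps and the classical distortion theorems [12, 24]. We give a direct argument. Throughout, $F$ satisfies (6) and $F(0)=0$.

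We first show that there is $H_0\ge1$, depending only on $\theta$, such that

$$|F(b)|\le H_0|F(a)|\qquad\text{when }|b|\le|a|. \tag{B1}$$

Since $F(az)/a$ is a test map, we may take $a=1$. Apply Eq. (5) with terminal potentials $0$ and $1$. For each $c$ and $p$, there is $p'$, independent of $F$, such that $\langle p,F(c)\rangle\ge\langle p',F(1)\rangle$. Taking $p=\pm1,\pm i$ bounds $|F(c)|$ by a constant times $|F(1)|$ at the four points $c=\pm3,\pm3i$.

For $|b|\le1$, Eq. (3) with $\gamma=1$ gives

$$\langle c-b,F(b)\rangle\le\langle c-b,F(c)\rangle\le4|F(c)|.$$

For one of the four points, the left side is at least $(3/\sqrt2-1)|F(b)|$. This proves (B1).

Next, $F$ is continuous. For $|b-z|\le h$, apply (B1) with the origin moved to $z$ and then to $z+h$. Together with (6), this gives

$$|F(b)-F(z)|\le H_0^2|F(z+2h)-F(z+h)|\le\frac{H_0^2}{\sin\psi}\operatorname{Re}\,[F(z+2h)-F(z+h)].$$

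The right side tends to zero with $h$, because $\operatorname{Re}F$ is nondecreasing along horizontal lines and so has one-sided limits.

We can therefore define

$$f(r)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\left[e^{-i\varphi}F(re^{i\varphi})\right]d\varphi .$$

By (6) and (B1),

$$\frac{\sin\psi}{H_0}\,|F(z)|\le f(|z|)\le H_0|F(z)|. \tag{B2}$$

Let $\sigma=\tan(\psi/2)$ and $h>0$. Apply Eq. (3) with $\gamma=e^{\pm i\psi}$, $a=re^{\sigma h+i(\varphi\pm h)}$ and $b=re^{i\varphi}$. Averaging over $\varphi$ and adding the two choices of sign gives

$$\left[e^{\sigma h}\cos\psi-\cos(\psi-h)\right]f(re^{\sigma h})\ \ge\ \left[e^{\sigma h}\cos(\psi+h)-\cos\psi\right]f(r).$$

We have $\sigma\cos\psi-\sin\psi=-\sigma$ and $\cos\psi+\sigma\sin\psi=1$. Both brackets are therefore $-\sigma h+O(h^2)$, and the first exceeds the second by $h^2+O(h^3)$. Dividing by the first bracket, which is negative for small $h$, yields

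$$f(re^{\sigma h})\le\left[1+h/\sigma+O(h^2)\right]f(r),$$

uniformly in $r$. Iterating and letting $h\to0$ gives $f(r')\le(r'/r)^{1/\sigma^2}f(r)$ for $r'\ge r$.

Finally, $1/\sigma^2=q-1$. Together with (B1) and (B2), this proves Eq. (7) with $H=H_0^2/\sin\psi$. ∎
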